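# Maximum entropy fronts: slow invasions and the sharp-interface limit of monostable reaction-diffusion bridges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum entropy inference with a reaction-diffusion prior is a nonconvex problem, and its optimality equations do not identify the global minimum. We determine this minimum in the regime of invasion fronts, for one species, an infinite reservoir, and monostable rates that obey a monotonicity condition. The least entropy per unit time needed to move a front at speed $c$ is a convex function $\mathcal I(c)$, given by a one-dimensional variational formula, and planar travelling waves approach it. On a torus of any dimension, with endpoint densities in $[0,1]$, the bridge problem converges to a convex minimal surface problem in space-time as the front width vanishes. We find three different singularities of $\mathcal I$ at the minimal speed, for KPP, semipushed and fully pushed priors. For the Fisher–KPP prior, we prove that branching-coalescing Brownian particles of density $N$ lie behind $cT$ at time $T$ with probability $e^{-NT(\mathcal I(c)+o(1))}$, as $N,T\to\infty$ in any manner. This establishes, for Brownian particles, a prediction of Meerson and Sasorov.

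## Introduction

Populations, alleles and autocatalytic chemicals commonly spread through fronts, thin layers that separate an occupied region from an empty one. A monostable reaction-diffusion equation predicts that such a front advances at a definite speed $c_*$. Observed fronts may instead lag, stall or retreat. One would like to know how unlikely such an observation is, and which history best explains it.

The maximum entropy principle gives a way to pose both questions. Movilla Miangolarra, Eldesoukey, Movilla Miangolarra and Georgiou [1] extended Schrödinger bridges to reaction-diffusion priors and derived first-order optimality conditions. They applied these, with a Fisher–KPP prior, to a hybrid zone between two varieties of toads. As they note, the problem is nonconvex, so a solution of the conditions need not be a global minimizer. They also ask whether their cost describes large deviations. A third question is geometric: the classical bridge becomes optimal transport as the noise vanishes [2, 3], and one may ask what replaces this limit for an invading population.

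A parallel line of work comes from statistical physics. Meerson and Sasorov [4] used a WKB approximation to compute the probability that a front of the reaction $A\rightleftharpoons2A$ moves slower than $c_*$. They assumed that the optimal history is a travelling wave. This was tested numerically in [5] and remains an assumption in recent work [6]. Rigorous results on noisy fronts concern the Brunet–Derrida shift of the typical speed [7, 8], typical fluctuations [9], and unusually fast fronts [10]. Slow fronts require a collective fluctuation, and we know of no earlier proof of their rate function. Sharp-interface limits of action functionals have been studied for balanced bistable reactions [11, 12], where the limit penalizes departures from mean curvature flow.

In the present work we treat monostable priors that satisfy conditions (H1) and (H2) below. We prove the travelling wave assumption at the level of the optimal cost, identify the sharp-interface limit of the bridge, and analyze the cost near $c_*$. For the Fisher–KPP prior we show that this cost is the rate function of a particle system.

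The main idea is to test the dynamics with a Schrödinger potential that is a function of the density itself. This bounds the nonconvex entropy from below by an energy of Modica–Mortola type [13]. A shooting argument shows that the best such bound is exact. The resulting formula is a nonlinear extension of the Benguria–Depassier variational principle for $c_*$ [14].

## Mathematical model

Consider one species that exchanges particles with an infinite reservoir. In the notation of [1], the appearance rate is $A(p)=\mathcal A(p)$ and the total disappearance rate is $B(p)=p\,\mathcal D(p)$. The prior is
$$\partial_tp=\epsilon\Delta p+\epsilon^{-1}f(p),\qquad f=A-B. \tag{1}$$
The front width $\epsilon$ arises from the case $\epsilon=1$ by shrinking space and time by the same factor. We assume the following throughout.

**(H1)** The rates $A,B\in C^2[0,\infty)$ vanish at $0$ and are positive elsewhere. We have $f>0$ on $(0,1)$, $f<0$ on $(1,\infty)$, $f'(0)=1$ and $f'(1)<0$. As $p\to\infty$, $\liminf B/A>1$ and $\liminf B/p>0$.

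**(H2)** The function $g=\log(B/A)$ satisfies $0\le p\,g'(p)\le1$ on $(0,1]$.

Condition (H2) holds in the time-symmetric case $\mathcal A=\mathcal D$ of [1], where $g=\log p$. This includes the Fisher–KPP prior $A=p$, $B=p^2$. It also holds for the logistic rates $A=(1+d_0)p$, $B=d_0p+p^2$ with $d_0\ge0$. We write $c_*\ge2$ for the minimal speed of travelling fronts of (1).

Let $X$ be the unit torus $\mathbb T^d$ or the cylinder $\mathbb R\times\mathbb T^{d-1}$. A *history* from $p_0$ to $p_T$ consists of functions $p,a,b\ge0$ and a vector field $m$, all locally integrable on $[0,T]\times X$, that solve
$$\partial_tp=\epsilon\Delta p-\nabla\cdot m+\epsilon^{-1}(a-b) \tag{2}$$
weakly, with endpoint values $p_0$ and $p_T$. Its cost is
$$H_\epsilon=\int_0^T\!\!\int_X\mathcal L,\qquad \mathcal L=\frac1\epsilon\Big[\frac{|m|^2}{4p}+\ell\big(a\,|\,A(p)\big)+\ell\big(b\,|\,B(p)\big)\Big], \tag{3}$$
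where $\ell(a|A)=a\log(a/A)-a+A$, with the usual lower semicontinuous conventions at zero. This is the entropy functional of [1], with $\sigma^2=2\epsilon$, added drift $m/p$, and rate multipliers $a/A$ and $b/B$. The bridge problem is to minimize $H_\epsilon$ for given $p_0$ and $p_T$.

## Maximum entropy fronts

Define
$$W(p,h)=A(p)(1-e^h)+B(p)(1-e^{-h}),\qquad M(p,k)=k(1-pk).$$
Since $W=A(1-e^h)(1-e^{g-h})$, for $p>0$ we have $W\ge0$ exactly when $h$ lies between $g(p)$ and $0$.

Let $\mathcal S$ be the set of Lipschitz functions $h$ on $[0,1]$ with $g\le h\le0$ and $0\le ph'\le1$. Put
$$\mathfrak a(h)=\int_0^1h\,dp,\qquad \mathfrak b(h)=2\int_0^1\sqrt{M(p,h')\,W(p,h)}\,dp,$$
$$\mathcal I(c)=\sup_{h\in\mathcal S}\big[c\,\mathfrak a(h)+\mathfrak b(h)\big]. \tag{4}$$
This is a concave maximization problem. The function $\mathcal I$ is finite, nonnegative, convex and nonincreasing on $\mathbb R$.

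Call $q:\mathbb R\to[0,1]$ a *front shape* if $\sqrt q$ is Lipschitz, $q=1$ near $-\infty$, and $q=0$ near $+\infty$. Take $\epsilon=1$ and $X=\mathbb R\times\mathbb T^{d-1}$. Let $\mathcal H(T,L)$ be the infimum of $H_1$ over histories from $q(x_1)$ to $q(x_1-L)$ such that $p(t)-\mathbf 1_{x_1<0}\in L^1(X)$ for almost every $t$.

**Theorem 1.** *For every $d\ge1$, every front shape and every $c\in\mathbb R$,*
$$\mathcal H(T,cT)\ge T\,\mathcal I(c)\quad\text{for all }T>0,\qquad \lim_{T\to\infty}\frac{\mathcal H(T,cT)}T=\mathcal I(c).$$
*For each $\eta>0$, some planar monotone travelling wave of speed $c$ costs at most $\mathcal I(c)+\eta$ per unit time.*

Thus pulsation, splitting and transverse corrugation of the front cannot lower the asymptotic cost.

We turn to general data. Let $X=\mathbb T^d$ and $\Omega=(0,T)\times X$, and fix measurable $p_0,p_T:X\to[0,1]$. Set
$$V(\rho)=-\int_\rho^1g\,dp,\qquad\kappa=V(0),\qquad\Psi(\nu_t,\nu_x)=\sup_{h\in\mathcal S}\big[\mathfrak a(h)\nu_t+\mathfrak b(h)|\nu_x|\big].$$
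Then $\Psi=|\nu_x|\,\mathcal I(\nu_t/|\nu_x|)$ when $\nu_x\neq0$, and $\Psi(\nu_t,0)=\kappa\max(-\nu_t,0)$. For $\chi\in BV(\Omega;[0,1])$ with traces $\chi_0,\chi_T$, define the convex functional
$$\mathcal F(\chi)=\int_\Omega\Psi(D\chi)+\int_X\big(\kappa-V(p_0)\big)(1-\chi_0)+\int_XV(p_T)\,\chi_T. \tag{5}$$
We write $\mathcal F(E)$ for $\mathcal F(\mathbf 1_E)$. If $E$ describes a smoothly moving region $E_t$ with outward normal velocity $v$, the first term is $\int_0^T\!\int_{\partial E_t}\mathcal I(v)$.

**Theorem 2.** *As $\epsilon\to0$, histories from $p_0$ to $p_T$ on $\mathbb T^d$ behave as follows.*

*(a) Every sequence with bounded cost has a subsequence along which $p^\epsilon\to\mathbf 1_E$ in $L^1(\Omega)$. Every such limit $E$ has finite perimeter, and $\liminf H_\epsilon\ge\mathcal F(E)$ along that subsequence.*

*(b) Every set $E$ of finite perimeter is the limit of histories with $H_\epsilon\to\mathcal F(E)$.*

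*(c) We have $\inf H_\epsilon\to\min_\chi\mathcal F(\chi)=\min_E\mathcal F(E)$. Histories within $o(1)$ of the infimum converge along subsequences to minimizing sets. Almost every superlevel set $\{\chi>\lambda\}$, $0<\lambda<1$, of a minimizer $\chi$ is a minimizing set.*

In this limit, therefore, the global minimum of the bridge problem is given by a convex total variation problem.

The next result describes the cost of a slight slowdown. We write $\asymp$ for two-sided bounds with constants independent of $c$. Let $\lambda_*$ be the larger root of $\lambda^2-c_*\lambda+1=0$.

**Theorem 3.** *We have $\mathcal I(c)=0$ if and only if $c\ge c_*$. As $c\uparrow c_*$:*

*(i) if $f(p)\le p$ on $[0,1]$, so that $c_*=2$, then $\mathcal I(c)\asymp\exp\big(-\pi/\sqrt{2-c}\,\big)$;*

*(ii) if $2<c_*<3/\sqrt2$, then $\mathcal I(c)\asymp(c_*-c)^{\lambda_*^2/(\lambda_*^2-1)}$;*

*(iii) if $c_*>3/\sqrt2$, then $\mathcal I(c)\asymp(c_*-c)^2$.*

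The form (i) was predicted in [4]. The threshold $3/\sqrt2$ is the boundary between semipushed and fully pushed waves that Birzu, Hallatschek and Korolev [15] found for typical fluctuations.

Finally, consider Brownian particles on $\mathbb R$ with generator $\partial_x^2$. Each particle splits in two at rate $1$. Each pair merges at rate $\frac2N\delta_0(X_i-X_j)$, in the sense of local time. The initial configuration is Poisson with intensity $N$ on $(-\infty,0]$. Let $\Pi_N(T,L)$ be the probability that no particle lies to the right of $L$ at time $T$. It is defined as the decreasing limit over initial configurations restricted to $[-R,0]$.

**Theorem 4.** *Let $\mathcal I$ be given by (4) with $A=p$ and $B=p^2$. For every $c\in\mathbb R$,*
$$\frac1{NT}\log\Pi_N(T,cT)\longrightarrow-\mathcal I(c)\qquad\text{as }\min(N,T)\to\infty.$$

In particular, $T$ may tend to infinity before $N$. A large deviation principle on a fixed time interval would not by itself give this.

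## Examples

Consider first the Fisher–KPP prior used for the toads in [1]. The supremum in (4) is unchanged if $h$ is only locally Lipschitz on $(0,1]$, as one sees by passing to $h(p\vee\delta)$. The involution $h\mapsto\log p-h$ preserves $\mathfrak b$ and sends $\mathfrak a$ to $-1-\mathfrak a$. By concavity, its fixed point $\frac12\log p$ maximizes $\mathfrak b$. Hence
$$\mathcal I(-c)=\mathcal I(c)+c,\qquad\mathcal I(0)=\int_0^1(1-\sqrt p)\,dp=\tfrac13,$$
in agreement with [4].

Suppose now that the same arc $F\subset\mathbb T^1$, of length $l\in(0,1)$, is occupied at both observations. Then
$$\min\mathcal F=\min\{2T/3,\ l,\ 1-l\}.$$
The three values are attained by $E=(0,T)\times F$, $E=\emptyset$ and $E=\Omega$.

For the lower bound, note that the endpoint terms in (5) equal $|F\setminus E_0|+|E_T\setminus F|$. If almost every slice of $E$ is neither empty nor full, the inequality $\Psi\ge-\nu_t/2+|\nu_x|/3$ gives $\mathcal F\ge2T/3$. Otherwise, $\Psi\ge\max(-\nu_t,0)$ shows that $\mathcal F$ is at least the total length lost, which is at least $\min(l,1-l)$. So a small patch seen twice is best explained by persistence when $T<3l/2$, and by extinction followed by recolonization when $T>3l/2$.

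As a second example, take the cooperative rates $\mathcal A=\mathcal D=p(1+\mu p)$. Case (i) applies for $0\le\mu\le1$. For $\mu>2$ one has $\lambda_*^2=\mu/2$ [16]. The cost then vanishes with exponent $\mu/(\mu-2)$ for $2<\mu<4$, and quadratically for $\mu>4$.

## Conclusions

Under (H1) and (H2), one convex function governs both the long-time cost of a front and the sharp-interface limit of the bridge. For the Fisher–KPP prior it is also the rate function for slow invasions of a particle system.

We have not treated rates that violate (H2), bistable priors, finite reservoirs or several species. Theorem 3 does not give the order of $\mathcal I$ when $c_*=3/\sqrt2$, or when $c_*=2$ without the condition $f\le p$. Theorem 4 uses a duality particular to the Fisher–KPP model, and it would be of interest to extend it to pushed fronts.

# Appendix

The letter $C$ denotes constants that may change from line to line. By (H1) and (H2), on $[0,1]$ we have
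$$A\asymp p,\qquad f\asymp p(1-p),\qquad pA\le B\le A.$$
For $h\in\mathcal S$ we have $M\le1/(4p)$ and $W\le A$, so that $0\le MW\le C$.

## A. Calibration inequality (proof of the lower bound in Theorem 1)

Young's inequality gives
$$h(a-b)+W(p,h)\le\ell(a|A)+\ell(b|B), \tag{A1}$$
with equality for $a=Ae^h$ and $b=Be^{-h}$.

**Lemma A.** *Let $h:[0,\infty)\to\mathbb R$ be bounded and Lipschitz, with $0\le ph'\le1$ and $W(p,h(p))\ge0$. Put $G(p)=\int_0^ph$. For a history of finite cost and $0\le\zeta\in C_c^\infty([0,T]\times X)$, set*
$$\mathcal R(\zeta)=\iint\Big(\zeta\mathcal L+G(p)(\partial_t\zeta+\epsilon\Delta\zeta)+h(p)\,m\cdot\nabla\zeta\Big)-\Big[\int\zeta\,G(p)\Big]_{t=0}^{t=T}.$$
*Then*
$$\epsilon^{-1}\iint\zeta\,W(p,h(p))\le\mathcal R(\zeta). \tag{A2}$$
*If $h\in\mathcal S$ is extended by zero and $K(p)=2\int_0^p\sqrt{MW}$, then every smooth vector field $\xi$ with $|\xi|\le\zeta$ satisfies*
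$$\iint K(p)\,\nabla\cdot\xi\le\mathcal R(\zeta). \tag{A3}$$

*Proof.* Mollify (2) in $x$ at scale $\delta$, indicated by a subscript. Then $p_\delta$ is smooth in $x$ and absolutely continuous in $t$. With $h$ and $h'$ evaluated at $p_\delta$,
$$\partial_tG(p_\delta)=\epsilon\Delta G(p_\delta)-\nabla\cdot(hm_\delta)-\epsilon h'|\nabla p_\delta|^2+h'\nabla p_\delta\cdot m_\delta+\epsilon^{-1}h\,(a_\delta-b_\delta).$$
We have
$$h'\nabla p_\delta\cdot m_\delta\le\epsilon p_\delta h'^2|\nabla p_\delta|^2+\frac{|m_\delta|^2}{4\epsilon p_\delta},$$
and $|m_\delta|^2/p_\delta\le(|m|^2/p)_\delta$ by Jensen's inequality. Therefore
$$\partial_tG(p_\delta)+\epsilon M|\nabla p_\delta|^2\le\epsilon\Delta G(p_\delta)-\nabla\cdot(hm_\delta)+\frac1\epsilon\Big[\Big(\frac{|m|^2}{4p}\Big)_\delta+h\,(a_\delta-b_\delta)\Big].$$

For (A2), drop the term containing $M\ge0$, integrate against $\zeta$, let $\delta\to0$, and apply (A1).

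For (A3), first add the bounded function $W(p_\delta,h(p_\delta))/\epsilon$ to both sides, and use
$$\epsilon M|\nabla p_\delta|^2+W/\epsilon\ge|\nabla K(p_\delta)|.$$
Since $\iint\zeta|\nabla K(p_\delta)|\ge\iint K(p_\delta)\nabla\cdot\xi$, the same passage to the limit concludes the proof. ∎

In the setting of Theorem 1, let $h\in\mathcal S$. Take $\zeta=\zeta_0(x_1/R)$, where $0\le\zeta_0\le1$ is a cutoff equal to $1$ near $0$, and take $\xi=\zeta e_1$. Let $R\to\infty$.

The function $K$ is bounded and Lipschitz, with $K(0)=0$ and $K(1)=\mathfrak b(h)$. By dominated convergence, the left side of (A3) tends to $T\mathfrak b(h)$. For large $R$, the endpoint bracket equals $L\,G(1)=L\,\mathfrak a(h)$. The term with $\Delta\zeta$ is $O(T/R)$. Since $h$ vanishes for $p\ge1$, the term with $\nabla\zeta$ is $O(\sqrt{H_1T/R})$ by the Cauchy–Schwarz inequality. Hence $H_1\ge L\,\mathfrak a(h)+T\,\mathfrak b(h)$, and so $\mathcal H(T,cT)\ge T\,\mathcal I(c)$.

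## B. Travelling waves (proof of the upper bound in Theorem 1)

**Building histories.** For $p\in[0,1]$, let $\Lambda(p,r)$ be the minimum of $\ell(a|A)+\ell(b|B)$ subject to $a-b=r$. By (A1),
$$\Lambda(p,r)=hr+W(p,h)\quad\text{when}\quad r=Ae^h-Be^{-h}=-W_h(p,h). \tag{B1}$$
Thus $\Lambda$ is continuous for $p>0$, with $\Lambda(p,f)=0$ and $\Lambda(p,-f)=-gf$. The choice $(a,b)=(r_+,r_-)$ gives
$$\Lambda(p,r)\le Cp+|r|\log_+\big(C|r|/p^2\big). \tag{B2}$$

A Lipschitz function $w$ with values in $[0,1]$ and a Lipschitz flux $J$ define a history through
$$p=w^2,\qquad m=J+\epsilon\nabla p,\qquad r=\epsilon(\partial_tp+\nabla\cdot J),\qquad\epsilon\mathcal L=\frac{|m|^2}{4p}+\Lambda(p,r). \tag{B3}$$
Suppose that $|J|$, $\epsilon\operatorname{Lip}w$ and $\epsilon\operatorname{Lip}J$ are at most $C$, and that $J=0$ where $w\le1/C$. Then $|r|\le C'w$ almost everywhere, and (B2) shows that $\epsilon\mathcal L$ is bounded in terms of $C$ alone. Moreover, $\mathcal L=0$ almost everywhere on the set where $w\in\{0,1\}$ and $J=0$.

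**Lemma B.** *Let $c\in\mathbb R$, $0<p_-<p_+<1$ and $\beta>1$. The system*
$$2ph'=1-\frac js,\qquad j'=c+\frac{W_h(p,h)}s,\qquad s=\frac1\beta\sqrt{j^2+4pW(p,h)} \tag{B4}$$
*has a $C^1$ solution on $[p_-,p_+]$ with $g<h<0$ and $j(p_-)=j(p_+)=0$.*

*Proof.* Start from $h(p_-)=\theta\in(g(p_-),0)$ and $j(p_-)=0$. Let $\bar p(\theta)\le p_+$ be the right end of the maximal interval on which $W>0$. On this interval $|j|<\beta s$, so $h'$ is bounded. Differentiating $s^2$ gives
$$\beta^2ss'=cj+2W+2pW_p+W_h. \tag{B5}$$
Hence $s^2$ is bounded and Lipschitz, uniformly in $\theta$.

On the side $h=0$ of the strip $\{g\le h\le 0\}$ we have $W_h=-f$ and $W_p=0$. On the side $h=g$ we have $W_h=f$ and $W_p=-g'f$. By (H2), on both sides
$$|2pW_p+W_h|\le|W_h|=f.$$
If $s$ is small, then so are $j$ and $W$, and $(p,h)$ is close to exactly one side. Write $\iota=\operatorname{sign}W_h$ there. Because $\beta>1$, equations (B4) and (B5) give constants $s_0,\delta_0>0$ such that
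$$s\,(\beta s+\iota j)'\ge\delta_0,\qquad s\,(\beta s-\iota j)'\le-\delta_0\qquad\text{whenever }s\le s_0. \tag{B6}$$

The first inequality excludes $s\to0$ at $\bar p$, since the positive quantity $\beta s+\iota j$ would then increase to zero. So the solution extends slightly beyond $\bar p$.

If $W=0$ at $\bar p$, then $j=\pm\beta s\ne0$ and $2ph'=1\mp\beta\notin[0,2]$. By (H2), the solution crosses the side transversally. It has $j<0$ if it leaves through $h=0$, and $j>0$ if it leaves through $h=g$. Transversality also shows that $\theta\mapsto j(\bar p(\theta))$ is continuous.

As $\theta$ tends to either end of its interval, $s(p_-)\to0$. Then $s\le s_0$ on an interval of fixed length, or until the solution exits. By the second inequality in (B6), the quantity $\beta s-\iota j$ reaches zero within distance $\beta s(p_-)s_0/\delta_0$ of $p_-$. The solution therefore leaves through the adjacent side.

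Thus $j(\bar p(\theta))$ takes both signs, and it vanishes for some $\theta$. For this $\theta$ we must have $W>0$ at $\bar p$, and so $\bar p=p_+$. ∎

**The cost of the wave.** Take $\epsilon=1$ and $\beta\in(1,2]$. In the variable $z=x_1-ct$, let the density $P$ decrease from $p_+$ to $p_-$ according to $P'=-s(P)$, with flux $J=j(P)$. Then
$$m=j-s=-2ph's,\qquad r=s(c-j')=-W_h.$$
By (B1) and an integration by parts, the cost of this portion per unit time is
$$\int_{p_-}^{p_+}\Big[ph'^2s+h(c-j')+\frac Ws\Big]dp=\int_{p_-}^{p_+}\Big[ch+sM(p,h')+\frac Ws\Big]dp.$$
By (B4),
$$M(p,h')\le M_\beta:=\frac{\beta^2-(1-2ph')^2}{4p}=\frac W{s^2}.$$
The cost is therefore at most $\int_{p_-}^{p_+}\big[ch+2\sqrt{M_\beta W}\,\big]dp$.

We compare this with (4). Put $\tilde h=\beta^{-1}\big(h+\frac{\beta-1}2\log p\big)$. Then
$$\tilde h\le0,\qquad 0\le p\tilde h'\le1,\qquad M(p,\tilde h')=M_\beta/\beta^2,\qquad|\tilde h-h|\le C(\beta-1).$$
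Let $\hat h=\max(\tilde h,g)$. Where $\tilde h\le g$, we have $W(p,h)\le C(\beta-1)$. Extend $\hat h$ by $\hat h(p_-)$ on $[0,p_-]$ and by $\max(\hat h(p_+),g)$ on $[p_+,1]$. By (H2), $\hat h\in\mathcal S$. The cost is consequently at most
$$\mathcal I(c)+|c|\int_{(0,1)\setminus(p_-,p_+)}|g|\,dp+C\sqrt{\beta-1},$$
where $C$ does not depend on $\beta$.

Complete the profile on two adjacent unit intervals, with $J=0$ and with $w=\sqrt P$ affine, running from $1$ to $\sqrt{p_+}$ and from $\sqrt{p_-}$ to $0$. By (B2) and continuity of $\Lambda$ at $(1,0)$, the added cost vanishes as $p_-\to0$ and $p_+\to1$. Choosing first $p_\pm$ and then $\beta$, we obtain a wave of cost at most $\mathcal I(c)+\eta$. Its profile $P$ is a monotone front shape, and its flux is Lipschitz with compact support in $\{0<P<1\}$. We call it an *$\eta$-optimal wave*.

Any two front shapes can be joined in unit time at finite cost, by interpolating $w$ linearly with $J=0$. Doing so at both ends gives $\mathcal H(T,cT)\le T(\mathcal I(c)+\eta)+C_\eta$ for $T\ge2$. Theorem 1 follows. ∎

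## C. Sharp-interface limit (proof of Theorem 2)

**Compactness.** Let $h_1=\frac12g(p\vee\frac12)\in\mathcal S$. Then $g<h_1<0$ on $(0,1)$, $\mathfrak a(h_1)<0$ and $\mathfrak b(h_1)>0$.

First extend $h_1$ to $p>1$ by $\theta\min(p-1,1)$. For small $\theta>0$, (H1) shows that $W(p,h_1(p))$ is positive outside $\{0,1\}$ and grows at least linearly. By (A2) with $\zeta=1$, its integral is $O(\epsilon)$. Hence $p^\epsilon-\chi^\epsilon\to0$ in $L^1(\Omega)$, where $\chi^\epsilon=\mathbf 1_{\{p^\epsilon>1/2\}}$.

Now extend $h_1$ by zero. Then $G(p^\epsilon)-\mathfrak a\chi^\epsilon$ and $K(p^\epsilon)-\mathfrak b\chi^\epsilon$ tend to zero in $L^1$. For every $h\in\mathcal S$,
$$\iint|h(p^\epsilon)\,m^\epsilon|\le C\sqrt{\epsilon H_\epsilon}\to0. \tag{C1}$$

Let $\zeta_1(x)\ge0$ be smooth. The function $t\mapsto\int\zeta_1G(p^\epsilon)\,dx$ is uniformly bounded. By (A3) with $\xi=0$, its derivative is bounded above by a function of bounded $L^1$ norm. It is therefore bounded in $BV(0,T)$. Along a subsequence, every spatial Fourier coefficient of $\chi^\epsilon$ thus converges in $L^1(0,T)$, and every spatial Fejér mean converges in $L^1(\Omega)$.

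Taking $\zeta=1$ in (A3) gives $\iint|\nabla K(p^\epsilon)|\le C$. Hence the $n$-th Fejér mean differs from $\chi^\epsilon$ in $L^1$ by at most $o_n(1)+o_\epsilon(1)$. The subsequence is therefore Cauchy in $L^1$, with a limit $\mathbf 1_E$.

**Lower bound.** Pass to a further subsequence that realizes the lower limit and along which $\mathcal L^\epsilon$ converges weakly to a measure $\mathfrak m$ on $[0,T]\times X$. By (A3) and (C1), for $h\in\mathcal S$ and $|\xi|\le\zeta$,
$$\int\zeta(T)G(p_T)-\int\zeta(0)G(p_0)+\iint\mathbf 1_E\,\big(\mathfrak b\,\nabla\cdot\xi-\mathfrak a\,\partial_t\zeta\big)\le\int\zeta\,d\mathfrak m.$$

Take $h=h_1$. The choice $\zeta=1$ shows that $\nabla_x\mathbf 1_E$ is a finite measure. The choice $\xi=0$ shows that $\mathfrak m-\mathfrak a\,\partial_t\mathbf 1_E$ is a positive measure on $\Omega$. Its mass is finite, as one sees from cutoffs $\zeta(t)\uparrow1$ with $\int|\zeta'|\le2$. So $E$ has finite perimeter.

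Write $D\mathbf 1_E=\nu\,|D\mathbf 1_E|$, and let $E_0,E_T$ be the traces. Integrating by parts and optimizing over $\xi$ gives, for every $h\in\mathcal S$,
$$\mathfrak m\ge(\mathfrak a\nu_t+\mathfrak b|\nu_x|)\,|D\mathbf 1_E|+\big(G(\mathbf 1_{E_0})-G(p_0)\big)\,\delta_0\otimes dx+\big(G(p_T)-G(\mathbf 1_{E_T})\big)\,\delta_T\otimes dx.$$
The right sides have densities with respect to one fixed measure, so we may take their pointwise supremum over a countable family of $h$. Choose a family whose pairs $(\mathfrak a,\mathfrak b)$ are dense among all such pairs, and which contains $0$ and the functions $g(p\vee\frac1n)$. Since $V'=g$, the supremum has total mass at least $\mathcal F(E)$. This proves (a).

**Matching the data.** For measurable $q_0,q_1:X\to[0,1]$, let $\mathcal T(q_0,q_1)$ be the infimum of the numbers $\lambda$ with the following property. There is $S>0$ such that any $[0,1]$-valued families $q_i^\epsilon\to q_i$ in $L^1$ can be joined by $[0,1]$-valued histories of duration $S\epsilon$ with $\limsup H_\epsilon\le\lambda$. By concatenation, $\mathcal T$ satisfies the triangle inequality.

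**Lemma C.** *The function $\mathcal T$ is continuous on $L^1\times L^1$ and vanishes on the diagonal. If $q_0$ or $q_1$ is an indicator function, then $\mathcal T(q_0,q_1)\le\int\big(V(q_1)-V(q_0)\big)_+$.*

*Proof.* Let $0<S\le1$ and $\theta=t/(S\epsilon)$. Set
$$P_0=e^{\epsilon t\Delta}q_0^\epsilon,\qquad P_1=e^{\epsilon(S\epsilon-t)\Delta}q_1^\epsilon,\qquad p=(1-\theta)P_0+\theta P_1.$$
This is a history with $m=2\epsilon\theta\nabla P_1$ and $a-b=(P_1-P_0)/S$. The cost of $m$ is at most
$$\epsilon\iint\frac{|\nabla P_1|^2}{P_1}=\int q_1^\epsilon\log q_1^\epsilon-\int P_1(0)\log P_1(0)\longrightarrow0.$$
With $\delta=|P_1-P_0|$, we have $p\ge\theta(1-\theta)\delta$. By (B2), the reaction cost is at most
$$CS+\int_0^1\!\!\int_X\delta\log\frac{C}{S\,\delta\,\theta^2(1-\theta)^2}\,dx\,d\theta.$$
By Jensen's inequality, its upper limit is at most $CS+\bar\delta\log\big(C/(S\bar\delta)\big)$, where $\bar\delta=\|q_1-q_0\|_1$. Take $S=\bar\delta$, or let $S\to0$ if $\bar\delta=0$. Together with the triangle inequality, this proves the first assertion.

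Next let $q_1=\mathbf 1_F$. By continuity we may assume that $q_0$ is bounded away from $0$ and $1$. Starting from $\pi(0)=q_0$, solve $\dot\pi=f(\pi)$ on $F$ and $\dot\pi=-f(\pi)$ off $F$, up to time $S$.

In (B3), take $J=0$ and let $p(t)$ be the spatial mollification of $\pi(t/\epsilon)$ at scale $\sqrt\epsilon$. Since $\pi$ is bounded below, the cost of $m$ is $O(\epsilon)$. The reaction cost tends to
$$\int_0^S\!\!\int_X\Lambda(\pi,\dot\pi)=\int_{X\setminus F}\big(V(\pi(S))-V(q_0)\big)\le\int_{X\setminus F}\big(\kappa-V(q_0)\big).$$
Since $\mathcal T$ vanishes on the diagonal, this bounds $\mathcal T(q_0,\pi(S))$. Now let $S\to\infty$, so that $\pi(S)\to\mathbf 1_F$.

If instead $q_0=\mathbf 1_F$, solve backward in time from $q_1$, with $\dot\pi=-f(\pi)$ on $F$ and $\dot\pi=f(\pi)$ off $F$. The same argument gives the bound $\int_FV(q_1)$. ∎

**Recovery sequence.** Extend $E$ to an even, $2T$-periodic set in time. Mollify its indicator and interpolate affinely on a fine triangulation. Perturb the vertex values so that no spatial gradient vanishes, and choose a superlevel set by the coarea formula. This gives polyhedral sets with $\nu_x\ne0$ on every face, which converge to $E$ strictly in $BV(\Omega)$. Under strict convergence, $\int\Psi(D\chi)$ and the traces are continuous [17, Theorems 2.39 and 3.88]. By a diagonal argument, it suffices to treat such a polyhedral $E$.

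Near the interior of its $i$-th face, $E=\{z_i<0\}$, where $z_i=n_i\cdot x-c_it-k_i$ and $|n_i|=1$. Let $(P_i,J_i)$ be an $\eta$-optimal wave of speed $c_i$. Choose a compact polytope $F_i\subset\Omega$ in the interior of the face.

Choose cutoffs $\psi_i\in C_c^\infty(\Omega;[0,1])$ with disjoint supports, on which $E=\{z_i<0\}$. Choose further cutoffs $\tilde\psi_i$, supported in $\{\psi_i=1\}$ and equal to $1$ near $F_i$. Let $\rho$ be the signed distance to $\partial E$, negative in $E$, and put $w^0=\sqrt{q(\rho/\epsilon)}$ for a fixed front shape $q$. In (B3), take
$$w=w^0+\sum_i\psi_i\Big(\sqrt{P_i(z_i/\epsilon)}-w^0\Big),\qquad J=\sum_i\tilde\psi_i\,J_i(z_i/\epsilon)\,n_i.$$

Outside a $C\epsilon$-neighborhood of $\partial E$, we have $w=\mathbf 1_E$ and $\mathcal L=0$. Inside it, $\mathcal L\le C/\epsilon$ for small $\epsilon$, with $C$ independent of the cutoffs. Near $F_i$ the history is exactly the rescaled wave. Therefore
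$$\limsup H_\epsilon\le\sum_i\big(\mathcal I(c_i)+\eta\big)\,|\nu^i_x|\,\operatorname{area}(F_i)+C\operatorname{area}\Big(\Omega\cap\partial E\setminus\bigcup_iF_i\Big).$$
The last term is arbitrarily small when the $F_i$ exhaust the faces.

For fixed $S$, the densities at times $S\epsilon$ and $T-S\epsilon$ converge to $\mathbf 1_{E_0}$ and $\mathbf 1_{E_T}$. By Lemma C, we can replace two end layers of duration $O(\epsilon)$ by histories that match $p_0$ and $p_T$ exactly. In the limit, their cost exceeds the endpoint terms in (5) by at most $\eta$. Together with (a), this proves (b).

Parts (a) and (b) give $\inf H_\epsilon\to\min_E\mathcal F(E)$ and the convergence of almost minimizers. The coarea formula gives $\mathcal F(\chi)=\int_0^1\mathcal F(\{\chi>\lambda\})\,d\lambda$, which proves the rest of (c). ∎

## D. The cost near the minimal speed (proof of Theorem 3)

We use the following classical phase-plane facts [16, 18]. For $c>0$, the equation
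$$s'=c-f/s,\qquad s(1)=0,$$
has a unique solution $s=s_c$ that is positive on $(0,1)$. It is nonincreasing in $c$, and $s_c(0)=0$ exactly when $c\ge c_*$. The critical solution $s_*=s_{c_*}$ has $s_*'(0)=\lambda_*$ and $s_*'(1)<0$.

For $c<c_*$, the decreasing function $s-cp$ has a unique zero $p_c\in(0,1)$. This is the Brunet–Derrida cutoff [7] that produces speed $c$. For $c\ge c_*$, set $p_c=0$.

**Upper bounds.** Let $h\in\mathcal S$. By concavity, $W\le-hf$. Hence
$$ch+2\sqrt{MW}\le ch+h's-hf/s=(hs)'.$$
The integral of the left side over $[p_c,1]$ is thus at most $-cp_ch(p_c)$. Since $h$ is nondecreasing, its integral over $[0,p_c]$ is at most $cp_ch(p_c)+Cp_c$. Therefore
$$\mathcal I(c)\le Cp_c. \tag{D1}$$
In particular, $\mathcal I=0$ on $[c_*,\infty)$.

From now on let $\eta=c_*-c\in(0,\frac12]$. Use $2\sqrt{MW}\le h's_*+W/s_*$ and integrate by parts. Since $W+hf\le-A(e^h-1-h)$ and $s_*\le c_*p\le CA$, for small $\eta$ we obtain
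$$\mathcal I(c)\le\sup_{h\le0}\Big[\eta|h|-\frac{e^h-1-h}{C}\Big]\le C\eta^2. \tag{D2}$$

**Lower bound.** From $s\ge s_*$ and $(s^2)'\ge-2f$ we get
$$p(1-p)/C\le s\le C(1-p).$$
Let $\gamma(p)=\exp\big(-\int_0^pf/s^2\big)$, the weight used in [14]. Since $(\log(\gamma/s))'=-c/s<0$, we have $\gamma(p)\le C(1-p)\,\gamma(p\wedge\frac12)$. Also $p|\gamma'|\le C\gamma/(1-p)$ and $-g\ge f/A\ge(1-p)/C$. Hence $h=-\theta\gamma\in\mathcal S$ for $0<\theta\le\theta_0$, with $\theta_0$ independent of $c$.

For this $h$ we have $W\ge-hf-Cph^2$, and so
$$2\sqrt{MW}\ge2\theta\gamma\,\frac fs\Big(1-\frac{C\theta\gamma}{1-p}\Big).$$
Now $(\gamma s)'=\gamma(c-2f/s)$ and $f/s\le C$. It follows that
$$\mathcal I(c)\ge\theta\,s(0)-C\theta^2\int_0^{1/2}\gamma^2\,dp.$$
On $[0,p_c]$ we have $s^2\le c^2p_c^2+2\int_0^{p_c}f\le Cp_c^2$. Hence $s(0)=\int_0^{p_c}f/s\ge p_c/C$. Put $\Gamma=p_c+\int_0^{1/2}\gamma^2$ and take $\theta$ to be a small multiple of $p_c/\Gamma$. This gives
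$$\mathcal I(c)\ge\frac{p_c^2}{C\,\Gamma}>0. \tag{D3}$$
By monotonicity, $\mathcal I(c)>0$ for all $c<c_*$.

It remains to estimate $p_c$ and $\Gamma$. Set $y=\log(1/p)$, $y_c=\log(1/p_c)$ and $v=s/p$. Write $f/p=1-\varrho(y)$, so that $\varrho=O(e^{-y})$. Then
$$vv_y=v^2-cv+1-\varrho,\qquad v(0)=0,\qquad v(y_c)=c,$$
and for $p\ge p_c$,
$$\gamma(p)\le\exp\Big(-\int_y^{y_c}\frac{1-\varrho}{v^2}\Big). \tag{D4}$$

**Case (i).** Here $0\le\varrho\le1$. Define
$$\omega^2=1-\frac{c^2}4,\qquad D(v)=\sqrt{(v-c/2)^2+\omega^2},\qquad\Theta(v)=\int_0^v\frac{z\,dz}{D(z)^2}.$$
Then $\frac d{dy}\Theta(v)=1-\varrho/D^2$, so $\Theta(v(y))\le y$.

If $D(v)\le\frac14$, integrating over $[v-D(v),v]$ gives $\Theta(v)\ge1/(16D(v))$. Thus $1/D\le4+16y$ in all cases, and $\int\varrho/D^2\,dy\le C$. Consequently
$$y_c=\Theta(c)+O(1)=\frac c\omega\arctan\frac c{2\omega}+O(1)=\frac\pi{\sqrt\eta}+O(1).$$
Since $\Theta(c)-\Theta(1.1)\le C$, we have $v\le1.1$ for $y\le y_c-C$. By (D4), $\gamma\le C(p_c/p)^{4/5}$, and so $\Gamma\le Cp_c$. Now (D1) and (D3) give (i).

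**Cases (ii) and (iii).** Here $\vartheta=\lambda_*^{-2}<1$. The function $v_*=s_*/p$ tends to $\lambda_*$ and satisfies
$$(v_*-\lambda_*)_y=(v_*-\lambda_*)\,\frac{v_*-1/\lambda_*}{v_*}-\frac\varrho{v_*}.$$
The coefficient is positive for large $y$. Integrating from infinity gives $v_*=\lambda_*+O(e^{-y})$.

The difference $z=v-v_*\ge0$ solves
$$z_y=\eta+z\Big(1-\frac{1-\varrho}{vv_*}\Big). \tag{D5}$$
From $(s-s_*)'\ge-\eta$ we get $z\le\eta e^y$. Since $\sup v_*<c_*$, we have $z(y_c)\asymp1$ for small $\eta$. In particular, $y_c\to\infty$ as $\eta\to0$.

Fix $y_0$ such that $(1-\varrho)/v_*^2\le(1+\vartheta)/2$ for $y\ge y_0$. There $z_y\ge(1-\vartheta)z/2$, so $\int_{y_0}^{y_c}z\le C$. On $[y_0,y_c]$, both $(1-\varrho)/(vv_*)$ and $(1-\varrho)/v^2$ equal $\vartheta+O(z+e^{-y})$, and this error has bounded integral.

Variation of constants in (D5) now gives $1\asymp\eta\,e^{(1-\vartheta)y_c}$. With (D4), we conclude that
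$$p_c\asymp\eta^{1/(1-\vartheta)},\qquad\gamma\le C(p_c/p)^\vartheta.$$

If $c_*<3/\sqrt2$, then $\vartheta>\frac12$ and $\Gamma\le Cp_c$. So (D1) and (D3) give (ii). If $c_*>3/\sqrt2$, then $\vartheta<\frac12$ and $\Gamma\le Cp_c^{2\vartheta}$. So (D3) gives $\mathcal I\ge\eta^2/C$, which together with (D2) proves (iii). ∎

## E. Branching-coalescing particles (proof of Theorem 4)

We use Shiga's duality [19]; see also [20]. For a step initial condition $u_0$, the equation
$$\partial_tu=u''+u(1-u)+\sqrt{2u(1-u)/N}\;\dot{\mathsf W}, \tag{E1}$$
driven by space-time white noise, has a $[0,1]$-valued solution that is unique in law. If the particles $X_\alpha$ start from $x_1,\dots,x_n$, then
$$\mathbb E\prod_i\big(1-u_T(x_i)\big)=\mathbb E\prod_\alpha\big(1-u_0(X_\alpha(T))\big).$$
Take $u_0=\mathbf 1_{x>L}$, average over the Poisson configuration, and reflect space. This gives
$$\Pi_N(T,L)=\mathbb E\exp\Big(-N\int_L^\infty u_T\,dx\Big),\qquad\text{where now }u_0=\mathbf 1_{x<0}. \tag{E2}$$

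Even if the drift $u(1-u)$ is multiplied by a bounded predictable factor, the mild form of (E1) yields
$$\mathbb Eu_t\le e^{Ct}e^{t\Delta}u_0,\qquad\mathbb E(1-u_t)\le e^{Ct}e^{t\Delta}(1-u_0). \tag{E3}$$
These Gaussian tails are uniform in $N$, and they justify the spatial integrations below.

**A change of variables.** Let $h\in\mathcal S$. Replacing $h$ by $\theta h$ with $\theta\uparrow1$, we may assume that $ph'$ is bounded away from $1$. Then $u=pe^{-h(p)}$ is a bi-Lipschitz change of variable on $[0,1]$. This is the factorization $p=\varphi\hat\varphi$ of [1], with $\varphi=e^h$ and $\hat\varphi=u$.

Put $k(u)=e^{h(p)}-1$ and $\omega=-k(1+k)$. Direct substitution gives
$$\mathfrak a=\int_0^1k\,du,\qquad\mathfrak b=2\int_0^1\sqrt{k'\,\omega\,u(1-u)}\,du. \tag{E4}$$
Both expressions are continuous in $k\in W^{1,1}$. We can therefore choose a smooth nondecreasing $k:[0,1]\to(-1,0)$ for which $c\,\mathfrak a+\mathfrak b\ge\mathcal I(c)-\eta$, where $\mathfrak a,\mathfrak b$ are now defined by (E4).

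**Upper bound.** Let $\rho(x)=e^{-|x|/\delta}/(2\delta)$ and $U=\rho*u$, so that $U-u=\delta^2U''$. With $\tilde G(U)=\int_0^Uk$, define
$$\mathcal G(u)=\int\big[\tilde G(U)-\mathfrak a\mathbf 1_{x<0}\big]dx+\frac{\delta^2}2\int U'^2\,dx,\qquad\phi=\rho*\big(k(U)-\delta^2U''\big).$$
Apply Itô's formula, pointwise in $x$ for the first term. For the second term use its variational form [21], which applies because $U'\in L^2(0,T;H^1)$ and $\rho'\in L^2$. The martingale part of $\mathcal G(u_t)$ has quadratic variation $\frac2N\iint\phi^2u(1-u)$. Hence
$$\exp\Big(N\Big[\mathcal G(u_t)-\mathcal G(u_0)-\int_0^t\mathcal Q\,dt'\Big]\Big)$$
is a supermartingale, with
$$\mathcal Q\le-\int k'(U)U'^2-\delta^2\int U''^2+\int\Big(\phi+\phi^2+\frac{C_\delta}N\Big)u(1-u).$$
Here $C_\delta=\|k'\|_\infty\|\rho\|_2^2+\delta^2\|\rho'\|_2^2$ bounds the Itô correction.

Fix $0<\theta<\frac12\min\omega$. The error $e=\phi-k(U)$ satisfies
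$$\|e\|_2^2\le C\delta^2\int k'(U)U'^2+2\delta^4\|U''\|_2^2,\qquad\phi+\phi^2\le-\omega(U)+\theta+C_\theta e^2.$$
We also have
$$u(1-u)\ge\big(U(1-U)-\theta\big)_+-\frac{(u-U)^2}\theta,\qquad\|u-U\|_2^2=\delta^4\|U''\|_2^2.$$
Choose $\delta$ small enough that the two negative terms in the bound on $\mathcal Q$ absorb these errors. For all $N\ge C_\delta/\theta$, we then obtain
$$\mathcal Q\le-\int\Big[(1-\theta)k'(U)U'^2+\big(\omega(U)-2\theta\big)\big(U(1-U)-\theta\big)_+\Big]dx\le-\mathfrak b_\theta,$$
where
$$\mathfrak b_\theta=2\int_0^1\sqrt{(1-\theta)\,k'\,(\omega-2\theta)\,\big(u(1-u)-\theta\big)_+}\;du.$$
The last inequality uses the arithmetic-geometric mean inequality and the fact that $U$ runs from $1$ to $0$. It holds for almost every time, so
$$\mathbb E\,e^{N\mathcal G(u_T)}\le e^{N\mathcal G(u_0)-NT\mathfrak b_\theta}.$$

Since $\tilde G(U)\ge\mathfrak a$ and $\tilde G(U)\ge-U$, we have $\mathcal G(u_T)\ge\mathfrak aL-\int_L^\infty u_T-\delta$. By (E2),
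$$\Pi_N(T,cT)\le\exp\big(-NT(c\,\mathfrak a+\mathfrak b_\theta)+CN\big),$$
with $C$ independent of $N$ and $T$. Let $\min(N,T)\to\infty$, then $\theta\to0$, and then $\eta\to0$. This proves the upper bound.

**Supermultiplicativity.** Let $u$ and $v$ be independent solutions of (E1), started from $\mathbf 1_{x<0}$ and $\mathbf 1_{x>L}$. We claim that $\mathbb E\exp(-N\langle u_t,v_{T-t}\rangle)$ does not depend on $t$. This is the continuum form of the self-duality in [22].

Let $\rho$ now be a smooth, even, compactly supported mollifier. Put $\tilde u=\rho*u$, $\tilde v=\rho*v$ and $\Phi(s,t)=\mathbb E\,e^{-N\langle u_s,\tilde v_t\rangle}$. By Itô's formula,
$$\partial_s\Phi=-N\,\mathbb E\Big[e^{-N\langle u_s,\tilde v_t\rangle}\Big(\langle u_s,\tilde v_t''\rangle+\big\langle u_s(1-u_s),\tilde v_t(1-\tilde v_t)\big\rangle\Big)\Big].$$
The symmetric formula holds for $\partial_t\Phi$, and the terms with second derivatives coincide. Hence
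$$|\partial_s\Phi-\partial_t\Phi|\le N\,\mathbb E\big(\|\tilde u_s-u_s\|_1+\|\tilde v_t-v_t\|_1\big).$$
By (E3), this tends to zero boundedly as the mollifier shrinks, which proves the claim.

Now let $T=T_1+T_2$ and $L=L_1+L_2$. We have
$$\langle u_{T_1},v_{T_2}\rangle\le\int_{L_1}^\infty u_{T_1}+\int_{-\infty}^{L_1}v_{T_2}.$$
Independence and (E2) give
$$\Pi_N(T_1+T_2,L_1+L_2)\ge\Pi_N(T_1,L_1)\,\Pi_N(T_2,L_2). \tag{E5}$$

**Lower bound.** Fix $T$. Let $p=P(x-ct)$ be an $\eta$-optimal wave, with flux $J$ and source $r$, translated so that $P=0$ on $[-1,\infty)$. Solve
$$\partial_t\bar u=\bar u''+(2p-\bar u)(1-\bar u),\qquad\bar u_0=\mathbf 1_{x<0}.$$
By comparison, $e^{-t}e^{t\Delta}\bar u_0\le\bar u_t\le1$. Hence $\varphi=p/\bar u$ is bounded on $[0,T]\times\mathbb R$. The reaction term equals $(2\varphi-1)\bar u(1-\bar u)$, so $\bar u$ also has the tails (E3).

Let $R(t)=\int\ell(p_t\,|\,\bar u_t)\,dx$. The value $R(0)$ is finite and independent of $T$, and $R(T)\ge\int_{cT}^\infty\bar u_T$. On $\{p>0\}$, put $h=\log\varphi$. There
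$$\varphi'\bar u'=h'p'-ph'^2,\qquad\varphi(1-\varphi)\,\bar u(1-\bar u)=W(p,h),$$
where primes denote $x$-derivatives. We have $\dot R=\int\big[h\,\partial_tp+(1-\varphi)\,\partial_t\bar u\big]$, and the first term is integrable because $|\partial_tp|\le C\sqrt p$. Substituting $\partial_tp=r-J'$ and integrating by parts gives
$$\dot R+\int(\varphi-1)^2\,\bar u(1-\bar u)=\int_{\{p>0\}}\Big[hr+W(p,h)+h'(J+p')-ph'^2\Big]\le\mathcal I(c)+\eta. \tag{E6}$$
The inequality holds because the integrand is at most $\mathcal L$, by (A1) and (B3).

Now tilt the noise in (E1) by $\sqrt{2N}\,(\varphi-1)\sqrt{u(1-u)}$. By (E3), the stopped Girsanov densities have uniformly bounded entropy. They are thus uniformly integrable and define a probability measure $\mathbb Q$. Under $\mathbb Q$ the reaction term becomes $(2\varphi-1)u(1-u)$. By (E2) and Jensen's inequality,
$$-\frac1N\log\Pi_N(T,cT)\le\mathbb E_{\mathbb Q}\Big[\int_0^T\!\!\int(\varphi-1)^2u(1-u)+\int_{cT}^\infty u_T\Big].$$
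The mild equation and Gronwall's lemma give $\mathbb E_{\mathbb Q}|u_t(x)-\bar u_t(x)|^2\le C/N$ for $t\le T$. By (E3), we may replace $u$ by $\bar u$ in the limit $N\to\infty$. Then (E6) yields
$$\limsup_{N\to\infty}\Big(-\frac1N\log\Pi_N(T,cT)\Big)\le R(0)+T\big(\mathcal I(c)+\eta\big). \tag{E7}$$

Finally, fix $T_0$ and write a general $T$ as $nT_0+t$ with $0\le t<T_0$. Jensen's inequality and (E3) give $\Pi_N(t,ct)\ge e^{-CN}$, uniformly in such $t$. Combining (E5) with (E7) at time $T_0$, we find
$$\liminf_{\min(N,T)\to\infty}\frac{\log\Pi_N(T,cT)}{NT}\ge-\mathcal I(c)-\eta-\frac{R(0)}{T_0}.$$
Letting $T_0\to\infty$ and then $\eta\to0$ completes the proof. ∎
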